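# Fast and One-Pass Regression When the Covariance Is Diagonally Dominant Plus Low Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression with $n$ observations and $p$ covariates when the covariance is, spectrally within a factor $K$, a diagonally dominant matrix plus a positive semidefinite matrix of rank at most $k$, where $k\ge1$. Neither summand is known. We reduce this problem to polylogarithmically many ridge regressions with explicit sparse penalties, each about as well conditioned as if the diagonally dominant part had been revealed.

If the regularized sample covariance has this form, the ridge estimator can be computed to high accuracy in time $\widetilde O(\mathrm{nnz}(\mathbb X)+p^2\sqrt K+k^\omega)$, or with $\widetilde O(k+\sqrt K)$ matrix-vector products. If the population covariance of a sub-Gaussian design has this form, one pass with memory $\widetilde O(pk)$ attains risk $(1+\epsilon)\sigma^2p/n$ in the linear model, up to an arbitrarily small bias, once $n\ge\widetilde O_\epsilon(p\sqrt K)$.

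The algorithms are randomized and use exact real arithmetic. They take as input $k$, $K$ and bounds on the spectrum, and the condition number enters only through logarithms.

## 1. Introduction

Structure in a covariance matrix is usually assumed in order to save observations. It can also save computation. Shender & Lafferty (2013) pursued this idea for linear regression. They thresholded the sample covariance and, when the result was symmetric diagonally dominant (SDD), applied a nearly linear time solver of the kind introduced by Spielman & Teng (2014). Their estimator pays for its speed with added risk, and its running time leaves out the $O(np^2)$ cost of forming the matrix to be thresholded.

There is also a difficulty with the model. Covariates often share common factors, and one strong factor destroys both sparsity and diagonal dominance. The approximate factor model (Fan et al., 2013) therefore imposes structure only on what remains after the factors are removed:

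$$\Sigma=FF^T+\Psi,\qquad F\in\mathbb R^{p\times k}. \tag{1}$$

In this paper $\Psi$ is diagonally dominant, or spectrally close to such a matrix. It may be dense and badly conditioned. The factors need not be leading eigenvectors of $\Sigma$, since a factor can dwarf $\Psi$ in a direction where both are small. It thus seems that one needs $\Psi$ to find the factors, and the factors to find $\Psi$.

We avoid estimating either. Write $\mathbb S=\frac1n\mathbb X^T\mathbb X$, $b_n=\frac1n\mathbb X^TY$ and $A=\mathbb S+\lambda I$. The ridge estimator is $\widehat\beta_\lambda=A^{-1}b_n$. We approach it by steps

$$\beta\ \leftarrow\ \beta+(A+T)^{-1}(b_n-A\beta), \tag{2}$$

each of which is a ridge regression with an additional sparse penalty $T$. A large penalty makes the step cheap, and a small penalty makes it effective. We construct penalties that are small on the current error, yet large enough that $T^{-1}A$ has only about $k$ outlying eigenvalues. To do so we start from a large multiple of the identity and shrink it, reshaping it along the way so that its degrees of freedom stay near $k$.

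Our main contribution is the proof that logarithmically many such penalties suffice, and that they can be found even when every operation on the covariance is inexact. This gives fast solvers with all costs counted, and a one-pass estimator with nearly the risk of least squares. Section 2 reviews earlier work. Section 3 states the consequences for regression, and Section 4 states the reduction behind them. Section 5 gives examples, and Section 6 contains the proofs.

## 2. Related Work

For an arbitrary design, sparse embeddings solve least squares in time $\widetilde O(\mathrm{nnz}(\mathbb X)+p^\omega)$, where $\omega$ is an exponent for matrix multiplication (Clarkson & Woodruff, 2013; Nelson & Nguyen, 2013). Dereziński & Sidford (2025) obtain $\widetilde O(\mathrm{nnz}(\mathbb X)+p^2+k^\omega)$ when the design is well conditioned apart from $k$ large singular values. In model (1), their bound depends on the conditioning of $\Psi$, even when $\Psi$ is diagonal. We obtain the same bound for every SDD $\Psi$, and we use a version of their recursion as a subroutine.

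Jambulapati et al. (2023) solve systems within a factor $K$ of an unknown Laplacian in time $\widetilde O(p^2K^2)$. Jambulapati et al. (2025) approximate an exact, polynomially conditioned Laplacian within a factor $p^{o(1)}$, using $p^{o(1)}$ products and time $p^{1+o(1)}$. Neither result allows outlying eigenvalues. These two papers and that of Dereziński & Sidford are the closest to ours.

One-pass methods with linear memory can match the risk of least squares after a burn-in period (Frostig et al., 2015). For Gaussian designs, the accelerated method of Jain et al. (2018) has burn-in $\widetilde O\big(\sqrt{p\operatorname{tr}\Sigma/\lambda_{\min}(\Sigma)}\big)$. This grows polynomially with the strength of the factors and with the conditioning of $\Psi$. For SDD $\Psi$, our burn-in is $\widetilde O(p)$, at the price of memory $\widetilde O(pk)$.

Several devices in our proofs are borrowed. Building a new solver component from the errors left by earlier ones is the principle of adaptive algebraic multigrid (Brezina et al., 2004; D'Ambra & Vassilevski, 2013). Tracking a product of operators by random projections follows Khandekar et al. (2009). Routing along randomly shifted grids comes from work on earth mover distance (Charikar, 2002; Indyk & Thaper, 2003). Inequality (9) below has been used in robust PCA (Jambulapati et al., 2020). Our low-rank updates are Nyström approximations, used for preconditioning by Frangella et al. (2023).

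## 3. Setup and Overview of Results

Write $\|x\|_A^2=x^TAx$, and write $\|M\|_A=\|A^{1/2}MA^{-1/2}\|$ for the induced operator norm. Let $\langle Z,T\rangle=\operatorname{tr}(ZT)$. The Frobenius and Schatten norms are $\|\cdot\|_F$ and $\|\cdot\|_{(q)}$.

Let $\mathcal D$ be the cone of finite sums $\sum bb^T$ in which each vector $b$ has at most two nonzero entries. It contains every SDD matrix and every symmetric diagonal rescaling of one (Boman et al., 2005). We call a positive definite matrix $A$ **$(k,K)$-dominant** if

$$P\preceq A\preceq KP+R\quad\text{for some }P\in\mathcal D\text{ and }R\succeq0\text{ with }\operatorname{rank}R\le k. \tag{3}$$

There is no restriction on the size of $R$. If $aA\preceq A'\preceq a'A$, then $A'$ is $(k,Ka'/a)$-dominant.

The algorithms are given $k$, $K$, and an interval containing the spectrum of $A$ whose endpoints have ratio $\kappa\ge2$. They are not given $P$ or $R$. Without loss of generality $1\le k\le p$ and $1\le K\le\kappa$.

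Time counts exact real operations, including square roots, rounding and the generation of random numbers. Memory counts real numbers. We let $\omega>2$ be any exponent such that $s\times s$ matrices can be multiplied and inverted in time $O(s^\omega)$. The notation $\widetilde O$ hides powers of the logarithms of $p$, $\kappa$ and the inverse error parameters, and of $n$ in Theorem 1.

**Theorem 1.** *Let $\lambda\ge0$, and suppose that $A=\mathbb S+\lambda I$ is positive definite and $(k,K)$-dominant. With probability at least $1-\delta$, a vector $\beta$ satisfying $\|\beta-\widehat\beta_\lambda\|_A\le\epsilon\|\widehat\beta_\lambda\|_A$ can be computed in either of the following ways:*

*(a) in time*

$$\widetilde O\big(\mathrm{nnz}(\mathbb X)+p\min(n,p)\sqrt K+k^\omega\big);$$

*(b) given $b_n$, with $\widetilde O(k+\sqrt K)$ products of $A$ with a vector and further time $\widetilde O\big(p(k+\sqrt K)\big)$.*

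The number of products in (b) is optimal up to the logarithmic factors. Dereziński et al. (2026, Theorem 1.4) show that $\Omega(k+\sqrt K\log(1/\epsilon))$ products with a square matrix and its transpose are needed to reach relative residual $\epsilon$ under the condition $\sigma_{k+1}/\sigma_{\min}\le\sqrt K$. This is the case of (3) in which $P$ is a multiple of the identity.

For the second result, let $Y_i=X_i^T\beta^*+\xi_i$. The rows $X_i$ are i.i.d., with $\mathbb EX_iX_i^T=\Sigma$ and

$$\|u^TX_i\|_{\psi_2}\le\varsigma\|u\|_\Sigma\quad\text{for all }u, \tag{4}$$

where $\varsigma$ is a known constant. Given the design, the $\xi_i$ are independent and centered, with variance at most $\sigma^2$. The excess risk of $\beta$ is $\|\beta-\beta^*\|_\Sigma^2$.

**Theorem 2.** *In this model, suppose that $\Sigma$ is positive definite and $(k,K)$-dominant, and let $\epsilon,\gamma,\delta\in(0,1)$. There is $n_0=\widetilde O(p\sqrt K/\epsilon+p/\epsilon^3)$ with the following property. For $n\ge n_0$, an algorithm that reads each observation once, with memory $\widetilde O(pk)$ and total time $O(np)+\widetilde O\big(p^2(k+\sqrt K)\big)$, returns $\widehat\beta$ such that*

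$$\mathbb E_\xi\|\widehat\beta-\beta^*\|_\Sigma^2\le(1+\epsilon)\frac{\sigma^2p}{n}+\gamma\|\beta^*\|_\Sigma^2 \tag{5}$$

*with probability at least $1-\delta$ over the design and the algorithm's random choices.*

For comparison, least squares with a Gaussian design has risk $\sigma^2p/(n-p-1)$, and its usual one-pass implementation stores order $p^2$ numbers.

Both theorems follow from one reduction, which has three parts. The first builds a sparse matrix adapted to two given quadratic forms. The second, which is the key step, uses these matrices to shrink a penalty while controlling its outliers. The third combines the penalties into a convergent iteration.

## 4. Main Results

A **penalty** is a positive definite matrix $T$ with $\widetilde O(p)$ nonzero entries, supplied with a positive diagonal matrix $D$ for which $DTD$ is strictly diagonally dominant. It is **$(k',K')$-admissible** if at most $k'$ eigenvalues of $T^{-1}A$ exceed $K'$, and none exceeds a known number whose logarithm is $\widetilde O(1)$.

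A matrix $G$, not necessarily symmetric, is an **$\eta$-accurate inverse** of $C$ if $\|C^{1/2}GC^{1/2}-I\|\le\eta$.

The reduction rests on two assumptions.

1. The matrix $A$ is $(k,K)$-dominant and has been scaled so that $I\preceq A\preceq\kappa I$.
2. Two operations are available on blocks $V$ of $\widetilde O(1)$ vectors. A *product of accuracy $\eta$* returns $\widehat AV$, where $\|A^{-1/2}\widehat AA^{-1/2}-I\|\le\eta$. A *solve of accuracy $\eta$* with penalty $T$ returns $GV$, where $G$ is an $\eta$-accurate inverse of $A+T$. The matrices $\widehat A$ and $G$ may change between calls, but depend only on $A$, $T$ and fresh randomness.

"With high probability" means that the failure probability can be made any $\delta$, at a cost polynomial in $\log(1/\delta)$. We use the following form of fast Laplacian solver.

**Theorem 3** (Kyng & Sachdeva, 2016). *Let $\mathcal L$ be the Laplacian of a connected graph with $s$ edges and positive weights, and let $\eta\le1/2$. With high probability, in time $\widetilde O(s/\eta^2)$, one can find a diagonal matrix $\Delta$ and a permuted unit triangular matrix $V$ with $\widetilde O(s/\eta^2)$ nonzeros such that*

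$$(1-\eta)\mathcal L\preceq V\Delta V^T\preceq(1+\eta)\mathcal L.$$

In the next two lemmas, $Z$ is the Gram matrix of given nonzero vectors $z_1,\dots,z_p\in\mathbb R^r$. We assume that $r,L=\widetilde O(1)$ and that

$$\Big\|\frac{z_i}{\|z_i\|}\pm\frac{z_j}{\|z_j\|}\Big\|>\sqrt r\,2^{-L}\qquad(i\ne j). \tag{6}$$

Put $D=\operatorname{diag}(\|z_i\|)$ and $\alpha=4096\,r^2(L+1)^2$.

**Lemma 4.** *Fix a matrix $\Phi$ with $p$ rows, a positive definite $P'\in\mathcal D$, and $\theta>0$. Suppose we are given the $z_i$, the number $\theta$, and $\Phi\Omega$ for a standard Gaussian matrix $\Omega$ with $\widetilde O(1)$ columns. In time $\widetilde O(p)$ we can construct a nonnegative combination $U$ of $\widetilde O(p)$ matrices $cc^T$, with $Dc\in\{\pm e_i,\ \pm e_i\pm e_j\}$, such that $\langle Z,U\rangle\le\theta$. With high probability, every positive definite $H\succeq U$ satisfies*

$$\|H^{-1/2}\Phi\|_F^2\le\alpha\,\frac{\langle Z,P'\rangle}{\theta}\,\|P'^{-1/2}\Phi\|_F^2. \tag{7}$$

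The construction does not see $P'$. We will apply it with $P'$ equal to the current penalty plus a multiple of the unknown $P$. The unknown part covers all but $k$ directions, and the current penalty limits the contribution of those $k$.

**Lemma 5.** *Under Assumptions 1 and 2, suppose that a number $\zeta\ge\langle Z,A\rangle$ is given. There are $\Lambda,\eta^{-1}=\widetilde O(1)$ such that $\widetilde O(1)$ solves of accuracy $\eta$, and further time $\widetilde O(p)$, produce a penalty $T$ with*

$$\langle Z,T\rangle\le\Lambda K\zeta.$$

*With high probability, $T$ and all penalties used in the solves are $(\widetilde O(k),\widetilde O(1))$-admissible.*

Applying this lemma to the errors left by (2) gives the reduction.

**Theorem 6.** *Under Assumptions 1 and 2, let $N=\lceil\log_2(32p\kappa)\rceil$. There is $\eta$ with $\eta^{-1}=\widetilde O(1)$ such that $\widetilde O(1)$ products and solves of accuracy $\eta$, and further time and memory $\widetilde O(p)$, produce penalties $T_1,\dots,T_N$. With high probability, the following statements hold.*

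*(i) These penalties, and all penalties used to construct them, are $(\widetilde O(k),\widetilde O(K))$-admissible.*

*(ii) With $M_t=I-(A+T_t)^{-1}A$, we have $\|M_N\cdots M_1\|_A\le3/8$.*

*(iii) Start at $x=0$ and make $s$ sweeps of the update $x\leftarrow x+G(v-\widehat Ax)$ through $T_1,\dots,T_N$. Use solves of accuracy $\eta$ and products of accuracy $\eta'\le\eta$. Then the linear map $v\mapsto x$ is a $(2^{-s}+6N\eta')$-accurate inverse of $A$.*

Remarks:

1. If $P$ were known and invertible, $P^{-1}A$ would have all but $k$ eigenvalues in $[1,K]$. By (i), each system $A+T$ that we meet, preconditioned by $T$, has this property up to logarithmic factors.
2. Only inverse polylogarithmic accuracy is required. This is what allows each product to use a fresh batch of $\widetilde O(p)$ observations.

It remains to carry out the solves, in which the penalty is now known.

**Lemma 7.** *Let $T$ be $(k',K')$-admissible with $k',K'\ge1$, and let $\eta^{-1}=\widetilde O(1)$. With high probability, a solve as in Assumption 2 can be implemented:*

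*(a) in time $\widetilde O(np\sqrt{K'}+k'^\omega)$, if $A=\mathbb S+\lambda I$ and $n=\widetilde O(p)$;*

*(b) with $\widetilde O(k'+\sqrt{K'})$ exact products and further time $\widetilde O(p(k'+\sqrt{K'}))$;*

*(c) in one pass over $\widetilde O(p\sqrt{K'})$ fresh rows, with memory $\widetilde O(pk')$ and time $\widetilde O(p^2(k'+\sqrt{K'}))$, if $A=\Sigma$ and (4) holds.*

## 5. Examples

*Factor models.* In model (1) with $\Psi\in\mathcal D$ and $\Sigma\succ0$, the covariance is $(k,1)$-dominant. Under (4), once $n$ is a large enough multiple of $p+\log(1/\delta)$, we have $\frac12\Sigma\preceq\mathbb S\preceq\frac32\Sigma$ with probability $1-\delta$. Then $\mathbb S+\lambda I$ is $(k,3)$-dominant for every $\lambda\ge0$. Least squares therefore takes time $\widetilde O(np+k^\omega)$, which is nearly linear for $k\le(np)^{1/\omega}$.

*A tradeoff in $\lambda$.* Suppose only that $\Psi\succeq0$ and $\Psi+\lambda_0I\in\mathcal D$. For $0<\lambda\le\lambda_0$, the choice $P=(\lambda/\lambda_0)(\Psi+\lambda_0I)$ shows that $\Sigma+\lambda I$ is $(k,\lambda_0/\lambda)$-dominant. For $n$ as above, the time is $\widetilde O(np+p^2\sqrt{\lambda_0/\lambda}+k^\omega)$. The approximation error of population ridge regression is at most $\lambda\|\beta^*\|^2/4$. This bound falls as the inverse square of the middle term of the running time.

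*Thresholding.* Shender & Lafferty assume that $\mathbb S_t+\lambda I$ is SDD, where $\mathbb S_t$ is the sample covariance thresholded at $t$. Let $\lambda>0$ and $\rho_t=\|\mathbb S-\mathbb S_t\|$. Then

$$A\preceq\mathbb S_t+(\lambda+\rho_t)I\preceq(1+2\rho_t/\lambda)A. \tag{8}$$

So Theorem 1 applies with $K=1+2\rho_t/\lambda$, and $\mathbb S_t$ is never formed. The thresholding error affects the running time and leaves the estimator unchanged.

## 6. Proofs of Technical Results

Throughout, $m=\lceil\log_2(2p+1)\rceil$. We will use the inequality

$$\operatorname{tr}M'^{\,q+1}\le\operatorname{tr}(M^qM')\qquad(0\preceq M'\preceq M,\ q\ge1). \tag{9}$$

To prove it, let $u$ be a unit eigenvector of $M'$ with eigenvalue $\mu$. Jensen's inequality gives $u^TM^qu\ge(u^TMu)^q\ge\mu^q$. Multiply by $\mu$ and sum over an eigenbasis.

In analyzing the reduction, we may assume that every product and solve is accurate, by replacing any inaccurate matrix with the exact one. This preserves Assumption 2. The actual and modified runs agree unless a call fails or an inadmissible penalty is submitted. A union bound covers these $\widetilde O(1)$ events.

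### Proof of Lemma 4

**A random decomposition of the identity.** Draw a standard Gaussian $g\in\mathbb R^r$. Set $d_i=\operatorname{sign}(g^Tz_i)\|z_i\|$ and $u_i=z_i/d_i$. Shift the nested grids of side $2^{-j}$, $0\le j\le L$, by a common uniform vector in $[0,1]^r$.

A cluster of level $j$ is the set of indices $i$ whose points $u_i$ lie in one nonempty cell of grid $j$. By (6), the clusters of level $L$ are singletons. Choose a representative $i(C)$ of each cluster $C$, and put

$$v_C=\sum_{i\in C}d_ie_i,\qquad c_C=\frac{e_{i(C)}}{d_{i(C)}}-\frac{e_{i(C^+)}}{d_{i(C^+)}}.$$

Here $C^+$ is the parent of $C$, and the second term is absent at level zero. The sum of $c_C$ over the clusters containing $i$ telescopes to $e_i/d_i$. Also, $\|c_C\|_Z$ is the distance between two points of the parent cell, or is one at level zero. Hence

$$\sum_Cc_Cv_C^T=I,\qquad \|c_C\|_Z\le2\sqrt r\,2^{-j}\quad\text{at level }j. \tag{10}$$

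**Its expected cost.** We claim that every $b=ae_i+a'e_{i'}$ satisfies

$$\mathbb E\sum_{C\text{ of level }j}|b^Tv_C|\le4\sqrt r\,2^j\|b\|_Z. \tag{11}$$

Write $az_i=sw$ and $a'z_{i'}=-s'w'$, with $s,s'\ge0$ and unit vectors $w,w'$. Then

$$\|b\|_Z^2=(s-s')^2+ss'\|w-w'\|^2.$$

If $g^Tw$ and $g^Tw'$ have the same sign, and $i,i'$ share a cluster, the sum in (11) equals $|s-s'|$. Otherwise it is at most $|s-s'|+2\min(s,s')$.

The signs differ with probability at most $\|w-w'\|/2$. Given that they agree, the grid separates the two points with probability at most $2^j\sqrt r\,\|w-w'\|$. Both $|s-s'|$ and $\min(s,s')\|w-w'\|$ are at most $\|b\|_Z$, and (11) follows.

Write $P'=\sum_bbb^T$ with 2-sparse vectors $b$, so that $v_C=\sum_b(b^Tv_C)P'^{-1}b$. By (10), (11) and Cauchy–Schwarz,

$$\begin{aligned}\mathbb E\sum_C\|c_C\|_Z\|\Phi^Tv_C\|&\le8r(L+1)\sum_b\|b\|_Z\|\Phi^TP'^{-1}b\|\\&\le8r(L+1)\langle Z,P'\rangle^{1/2}\|P'^{-1/2}\Phi\|_F.\end{aligned} \tag{12}$$

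**The weights.** Draw $\widetilde O(1)$ independent decompositions. From $\Phi\Omega$ we obtain estimates $\phi_C$ of all the norms $\|\Phi^Tv_C\|$, in time $\widetilde O(p)$. By chi-squared concentration, they are all correct within a factor of two with high probability.

Keep the decomposition that minimizes $\Xi=\sum_C\|c_C\|_Z\phi_C$. By Markov's inequality and independence, with high probability $\Xi$ is at most four times the right side of (12). Discard the terms with $c_C=0$ or $\phi_C=0$, and set

$$U=\sum_Cw_Cc_Cc_C^T,\qquad w_C=\frac{\theta\,\phi_C}{\Xi\,\|c_C\|_Z}.$$

Then $\langle Z,U\rangle\le\theta$. By (10), $\Phi=\sum_C(\sqrt{w_C}\,c_C)(\Phi^Tv_C/\sqrt{w_C})^T$. So for $H\succeq U$,

$$\|H^{-1/2}\Phi\|_F^2\le\sum_C\frac{\|\Phi^Tv_C\|^2}{w_C}\le\frac{4\Xi^2}{\theta}.$$

This gives (7). ∎

### Proof of Lemma 5

Set

$$J=\lceil4m\log\kappa\rceil,\qquad\Gamma=2mJ,\qquad\Lambda=100e^2(1+\Gamma)m\alpha J.$$

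Take $\eta$ small enough that $\eta_1=4m\eta$ satisfies $\eta_1^2\le1/\Lambda$.

**The algorithm.** Start with $T=\kappa I$, and maintain a sparse factorization $T=BB^T$. While $\langle Z,T\rangle>\Lambda K\zeta$, do the following.

1. Draw a fresh Gaussian $\Omega$. Use $m$ solves with penalty $T$ to compute $\Phi\Omega$, where $\Phi=(I-TG_m)\cdots(I-TG_1)B$.
2. Obtain $U$ from Lemma 4, with $\theta=\langle Z,T\rangle/(2m)$.
3. Replace $T$ by $T'=(T+U)/(1+1/m)$.

By Assumption 2, $\Phi$ is independent of $\Omega$, as Lemma 4 requires.

Initially $\langle Z,T\rangle\le\kappa\zeta$. Each step multiplies this quantity by at most $1-1/(2m+2)\le e^{-1/(4m)}$, so there are at most $J$ steps. Every iterate is a penalty with scaling $D$. Every iterate also satisfies $T\succeq\kappa e^{-J/m}I$, so the eigenvalues of $T^{-1}A$ are at most $e\kappa^4$.

To count the large eigenvalues, we use a higher-order version of the ridge degrees of freedom:

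$$d(T)=\max\Big\{1,\ \sum_i\varphi\big(\lambda_i(T^{-1}A)\big)\Big\},\qquad\varphi(\nu)=\Big(\frac{\nu}{1+\nu}\Big)^{2m}.$$

Initially $d(T)=1$. Since $\varphi(2m)\ge1/e$, at most $e\,d(T)$ eigenvalues exceed $2m$. It therefore suffices to prove that $d(T)=O(\Lambda k)$ throughout.

**The guarantee for $U$.** Consider one step, and let $d=d(T)$. We use Lemma 4 with

$$P'=T+\Lambda KP\in\mathcal D.$$

Since $P\preceq A$ and the loop has not stopped, $\langle Z,P'\rangle\le2\langle Z,T\rangle$. Hence

$$\|(T+U)^{-1/2}\Phi\|_F^2\le4m\alpha\|P'^{-1/2}\Phi\|_F^2. \tag{13}$$

For the rest of this step, change coordinates so that $T=I$, and let $S=A(I+A)^{-1}$. Then $\operatorname{tr}S^{2m}\le d$ and $BB^T=I$. Moreover $\Phi=\widehat S_m\cdots\widehat S_1B$, where $\widehat S_j=I-G_j$ satisfies $\|\widehat S_j-S\|\le\eta$. In particular, $\|\widehat S_j-S\|_{(2m)}\le2\eta$. Expanding the product and applying Hölder's inequality gives

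$$\|\Phi-S^mB\|_F\le\big(d^{1/(2m)}+2\eta\big)^m-\sqrt d\le\eta_1\sqrt d. \tag{14}$$

By (3), $P'+\Lambda R\succeq I+\Lambda A$. The matrix $P'^{-1}-(P'+\Lambda R)^{-1}$ has rank at most $k$ and lies between $0$ and $I$. Therefore

$$\operatorname{tr}(S^{2m}P'^{-1})\le k+\frac{\operatorname{tr}S^{2m-1}}{\Lambda}\le k+\frac{3d}{\Lambda}. \tag{15}$$

The last inequality follows by separating the eigenvalues of $S$ at $1/2$. The size of $R$ has disappeared from the bound.

Both $P'$ and $I+U$ dominate $I$. We can therefore use (14) on each side of (13), and obtain

$$\rho:=\operatorname{tr}\big(S^{2m}(I+U)^{-1}\big)\le16m\alpha k+\frac{100m\alpha}{\Lambda}\,d. \tag{16}$$

**The new degrees of freedom.** Split the spectral decomposition as $A=A_1+A_2$, where $A_2$ carries the eigenvalues above $\Gamma$. Then

$$\operatorname{rank}A_2\le d/\varphi(\Gamma)\le e^{1/J}d.$$

Let $A_1'=A_1^{1/2}(I+U)^{-1}A_1^{1/2}$. The function $\varphi$ is increasing and at most one, and it satisfies $\varphi((1+1/m)\nu)\le e^2\varphi(\nu)$. Weyl's inequalities thus give

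$$d(T')\le e^{1/J}d+e^2\operatorname{tr}\varphi(A_1'). \tag{17}$$

Since $A_1'\preceq A_1$, we have $A_1'(I+A_1')^{-1}\preceq S_1$, where $S_1=A_1(I+A_1)^{-1}$. By (9),

$$\operatorname{tr}\varphi(A_1')\le\operatorname{tr}(S_1^{2m-1}A_1')=\operatorname{tr}\big(A_1S_1^{2m-1}(I+U)^{-1}\big)\le(1+\Gamma)\rho.$$

The last step uses $A_1S_1^{2m-1}\preceq(1+\Gamma)S^{2m}$. Combining this with (16), (17) and the definition of $\Lambda$, we get

$$d(T')\le\big(e^{1/J}+1/J\big)d+\Lambda k/J\le e^{2/J}d+\Lambda k/J.$$

There are at most $J$ steps, so $d(T)\le e^2(1+\Lambda k)$ throughout. ∎

### Proof of Theorem 6

Take $\eta\le1/(30N)$, and small enough for Lemma 5. Let $\Omega_1,\dots,\Omega_N$ be independent $p\times r$ matrices with $\mathcal N(0,1/r)$ entries, where $r$ is a large multiple of $\log(pN/\delta)$.

Put $Q_0=I$. After choosing $T_t$, we make one product and one solve with penalty $T_t$. These define

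$$Q_t=(I-G_t\widehat A_t)Q_{t-1}.$$

We store only the blocks $Q_t\Omega_s$ for $s>t$, and update all of them with the same two calls. Accuracy of the calls gives

$$\|I-G_t\widehat A_t-M_t\|_A\le3\eta,\qquad\|M_t\|_A\le1. \tag{18}$$

**Choosing $T_t$.** Let $f_t=\|A^{1/2}Q_t\|_F^2$. We have $f_0\le p\kappa$, and we assume inductively that $f_{t-1}\le p\kappa$. Set $\tau^2=1/(8p\kappa)$. Let $z_1,\dots,z_p$ be the rows of $Q_{t-1}\Omega_t+\tau\Omega_t'$, where $\Omega_t'$ is a fresh copy of $\Omega_t$.

By Assumption 2, $Q_{t-1}$ is independent of $\Omega_t$. The Gram matrix $Z$ is therefore the sample covariance of $r$ Gaussian vectors with covariance $\overline Z=Q_{t-1}Q_{t-1}^T+\tau^2I$. Apply Gaussian concentration to the $2\times2$ principal submatrices and to the columns of $A^{1/2}$. With high probability,

$$\tfrac12\|b\|_{\overline Z}^2\le\|b\|_Z^2\le2\|b\|_{\overline Z}^2\ \text{ for all 2-sparse }b,\qquad\langle Z,A\rangle\le2\langle\overline Z,A\rangle. \tag{19}$$

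Since $\tau^2I\preceq\overline Z\preceq2p\kappa I$, condition (6) holds with $L=O(\log(p\kappa r))$.

One more product gives $\zeta=2\langle Z,\widehat A\rangle$, which lies between $\langle Z,A\rangle$ and $3\langle Z,A\rangle$. Let $T$ be the output of Lemma 5, and set $T_t=T/(192\Lambda K)$. This proves (i). As $T_t\in\mathcal D$, (19) gives

$$\langle\overline Z,T_t\rangle\le2\langle Z,T_t\rangle\le\frac{\langle\overline Z,A\rangle}{16}\le\frac{f_{t-1}+1/8}{16}. \tag{20}$$

**Contraction.** Since $M_t=(A+T_t)^{-1}T_t$, every $x$ satisfies

$$\|M_tx\|_A^2\le x^TT_t(A+T_t)^{-1}T_tx\le x^TT_tx.$$

Together with (18) and (20), this yields

$$f_t\le2\langle\overline Z,T_t\rangle+18\eta^2f_{t-1}\le\frac{f_{t-1}}2+\frac1{64}.$$

This closes the induction and gives $f_N\le1/16$. Since $A\succeq I$, it follows that $\|Q_N\|_A\le1/4$.

By (18), any inexact sweep differs from $M_N\cdots M_1$ by at most $(1+3\eta)^N-1\le1/8$ in this norm. Applying this to $Q_N$ proves (ii). Applying it again shows that every later inexact sweep has norm at most $1/2$.

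For (iii), let $x^*=A^{-1}v$. An update sends $x-x^*$ to

$$(I-G\widehat A)(x-x^*)+G(A-\widehat A)x^*.$$

The second term has $A$-norm at most $2\eta'\|x^*\|_A$. A sweep therefore halves the error and adds at most $3N\eta'\|x^*\|_A$. Summing the geometric series proves (iii). ∎

### Proof of Lemma 7

**Passing to ordinary ridge regression.** We use the doubling construction of Gremban (1996). Form a graph with vertices $i^+$ and $i^-$ for each coordinate $i$, together with a ground vertex.

- A negative off-diagonal entry $(i,j)$ of $DTD$ gives the edges $i^+j^+$ and $i^-j^-$, weighted by its absolute value.
- A positive off-diagonal entry gives the edges $i^+j^-$ and $i^-j^+$, weighted in the same way.
- Both copies of $i$ are joined to the ground, with weight equal to the diagonal excess of row $i$.

The graph is connected. With $\mathcal J=2^{-1/2}(I,-I,0)^T$, its Laplacian satisfies $\mathcal L\mathcal J=\mathcal JDTD$. Hence $T^{-1}=D\mathcal J^T\mathcal L^+\mathcal JD$.

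Apply Theorem 3, and put $W=D\mathcal J^TV^{-T}(\Delta^+)^{1/2}$. Both $W$ and $W^T$ can be applied in time $\widetilde O(p)$. The matrix $\widetilde T=(WW^T)^{-1}$ lies between $(1-\eta)T$ and $(1+\eta)T$, and

$$(A+\widetilde T)^{-1}=WC^{-1}W^T,\qquad C=I+W^TAW.$$

An $\eta$-accurate inverse of $C$ thus gives an $O(\eta)$-accurate inverse of $A+T$. After adjusting constants, it suffices to invert $C$. This matrix has dimension $2p+1$ and at most $k'\le p$ eigenvalues above $K'$. It satisfies $I\preceq C\preceq\kappa'I$, with $\log\kappa'=\widetilde O(1)$.

**Part (a).** Absorb $\lambda I$ into the penalty before constructing $W$. This can only lower the eigenvalues in question. Then $C=I+\mathbb Y^T\mathbb Y$, where $\mathbb Y=\mathbb XW/\sqrt n$ is computed in time $\widetilde O(np)$. We may assume $k'\le n$. We use two standard facts.

- Suppose $G$ is symmetric and $GC$ has its spectrum in a known positive interval of ratio $\chi$. Then $O(\sqrt\chi\log(2/\eta))$ Chebyshev steps apply a fixed symmetric $\eta$-accurate inverse of $C$.
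- Let $d_\mu=\operatorname{tr}\mathbb Y^T\mathbb Y(\mathbb Y^T\mathbb Y+\mu I)^{-1}$. With high probability, a subsampled randomized Hadamard transform reduces $\mathbb Y$ to $\widetilde O(1+d_\mu)$ rows while preserving $\mathbb Y^T\mathbb Y+\mu I$ within factors $1\pm\frac12$. Its cost is nearly linear in the number of entries of $\mathbb Y$ (Cohen et al., 2016).

Fix a large constant $c$, and put $\mu_j=c^jK'$. Then $d_{\mu_j}\le k'+nc^{-j}$. Let $h$ be the first $j\ge0$ with $nc^{-j}\le k'$. For $0\le j\le h$, sketch $\mathbb Y$ at level $\mu_j$ to obtain $\mathbb Y_j$, with $s_j=\widetilde O(nc^{-j})$ rows. Put $C_j=\mathbb Y_j^T\mathbb Y_j+\mu_jI$.

At the last level,

$$C_h^{-1}=\mu_h^{-1}\big(I-\mathbb Y_h^T(\mu_hI+\mathbb Y_h\mathbb Y_h^T)^{-1}\mathbb Y_h\big).$$

To precondition the inner matrix, sketch $\mathbb Y_h^T$ to $\widetilde O(s_h)$ rows and invert the resulting $s_h\times s_h$ matrix. This is done once, in time $\widetilde O(k'p+k'^\omega)$. Chebyshev iteration on the inner matrix, to accuracy a small multiple of $1/\kappa'$, then applies a $\frac12$-accurate inverse of $C_h$ in time $\widetilde O(s_hp)$.

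A $\frac12$-accurate inverse of $C_{j+1}$ gives one of $C_j$ in $O(\sqrt c)\le c$ steps. One application at level zero therefore costs

$$\widetilde O\Big(\sum_{j\le h}c^{j+1}s_jp\Big)=\widetilde O(np).$$

Finally, $C_0$ preconditions $C$ with ratio $O(K')$. This proves (a).

**Part (b).** Multiply the normalized Chebyshev polynomial for $[1,K']$ by the factors $1-x/\lambda_i(C)$ for the outlying eigenvalues (Axelsson & Lindskog, 1986). For any $\upsilon\in(0,1)$, this gives a polynomial of degree $k'+O(\sqrt{K'}\log(2/\upsilon))$ that equals one at zero and has modulus at most $\upsilon$ on the spectrum of $C$.

Run that many conjugate gradient steps on $Cx=g$, with $g$ standard Gaussian. Let $\pi$ be the residual polynomial, and let $g_i$ be the coordinates of $g$ in an eigenbasis. The optimality of conjugate gradients gives

$$\pi(\lambda_i)^2g_i^2\le\kappa'\upsilon^2\|g\|^2\quad\text{for every }i.$$

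With probability $1-\delta$, every $g_i^2/\|g\|^2$ is at least a fixed polynomial in $\delta/p$. A choice with $\log(1/\upsilon)=\widetilde O(1)$ therefore gives $\|\pi(C)\|\le\eta$.

Replaying the recurrence with the same scalar coefficients applies the matrix $(I-\pi(C))C^{-1}$. This is an $\eta$-accurate inverse, and it does not depend on the input block.

**Part (c).** By (4), a batch of $b=O((p+\log(1/\delta))/\eta^2)$ rows gives a product of accuracy $\eta$ (Vershynin, 2018, Theorem 4.6.1). The product can be accumulated one row at a time. We thus have independent matrices

$$\widehat C_j=I+W^T\widehat A_jW=C^{1/2}(I+E_j)C^{1/2},$$

with $\mathbb EE_j=0$ and, with high probability, $\|E_j\|\le\eta$.

*Removing the outliers.* Start with $H=I$, and maintain a factorization $H=BB^T$. In each round, draw a Gaussian $\Omega$ with $2k'+3$ columns. Using $m+1$ fresh batches, set

$$V=(H^{-1}\widehat C_m)\cdots(H^{-1}\widehat C_1)H^{-1}B\Omega,$$

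$$H'=H+\widehat C_0V(V^T\widehat C_0V)^+V^T\widehat C_0.$$

Let $M=C^{1/2}H^{-1}C^{1/2}$, and define $M'\preceq M$ in the same way from $H'$. Put $q=2m+1$ and $\psi=\operatorname{tr}M^q$. Then $C^{-1/2}\widehat C_0V=Q\Omega'$, where $\Omega'$ is standard Gaussian and independent of

$$Q=(I+E_0)M(I+E_m)\cdots M(I+E_1)M^{1/2}.$$

Hölder's inequality gives $\|Q-M^{q/2}\|_F\le((1+\eta)^{m+1}-1)\sqrt\psi$.

Let $\Pi$ project onto the range of $Q\Omega'$. The added term satisfies

$$\tfrac12\Pi\preceq C^{-1/2}(H'-H)C^{-1/2}\preceq2I.$$

In particular, $\|M'^{1/2}\Pi\|^2\le2$.

Suppose that $\|M\|\ge c_1K'$, for a large constant $c_1$. Since $H\succeq I$, we have $\lambda_{k'+1}(M)\le K'$. So $M^{q/2}$ is within $\sqrt{2\psi/c_1}$ of rank $k'$ in Frobenius norm.

By Halko et al. (2011, Theorem 10.5), $\mathbb E\|(I-\Pi)Q\|_F$ is at most $\sqrt2$ times the Frobenius distance from $Q$ to rank $k'$. (If $2k'+3$ exceeds the dimension, then $\Pi=I$.) For $c_1$ large and $m\eta$ small, Markov's inequality gives $\|(I-\Pi)M^{q/2}\|_F\le\sqrt\psi/4$ with probability at least $1/2$. On this event, (9) gives

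$$\begin{aligned}\operatorname{tr}M'^{\,q+1}&\le\|M'^{1/2}M^{q/2}\|_F^2\le\big(\sqrt2+\tfrac14\|M\|^{1/2}\big)^2\psi\\&\le\tfrac14\|M\|\psi\le\tfrac12\operatorname{tr}M^{q+1}.\end{aligned}$$

The last step uses Hölder's inequality and $(2p+1)^{1/(q+1)}\le2$.

The trace never increases, and its logarithm starts at $\widetilde O(1)$. So after $\widetilde O(1)$ rounds, $C\preceq c_1K'H$ with high probability. Each round adds at most $2C$ to $H$. After rescaling, we therefore have

$$H/\chi\preceq C\preceq H,\qquad\chi=\widetilde O(K').$$

The matrix $H$ is a multiple of the identity plus a matrix of rank $\widetilde O(k')$, and is inverted by the Woodbury formula. This stage uses $\widetilde O(p)$ rows, time $\widetilde O(p^2k')$ and memory $\widetilde O(pk')$.

*Accelerated iteration.* Put $\vartheta=(\sqrt\chi-1)/(\sqrt\chi+1)$ and $x_0=x_{-1}=0$. With a fresh batch at each step, iterate

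$$y_j=x_j+\vartheta(x_j-x_{j-1}),\qquad x_{j+1}=y_j+H^{-1}(v-\widehat C_jy_j).$$

Write $C^{1/2}x_j=\mathcal X_jC^{-1/2}v$ and $C^{1/2}y_j=\mathcal Y_jC^{-1/2}v$. The matrix $M=C^{1/2}H^{-1}C^{1/2}$ now has its spectrum in $[1/\chi,1]$. Solving the linear recurrence gives

$$I-\mathcal X_j=\pi_j(M)+\sum_{i<j}Mu_{j-1-i}(M)E_i\mathcal Y_i. \tag{21}$$

The polynomials in the variable $a$ are defined by $u_{-1}=0$, $u_0=1$ and

$$u_{j+1}=(1-a)\big((1+\vartheta)u_j-\vartheta u_{j-1}\big),\qquad\pi_j=u_j-\vartheta(1-a)u_{j-1}.$$

For $a\in[1/\chi,1]$, the characteristic roots are $\varrho e^{\pm\mathrm i\phi}$, where $\varrho^2=\vartheta(1-a)\le(1-\chi^{-1/2})^2$. We have $|u_{j-1}|\le j\varrho^{j-1}$ and $\pi_j=\varrho^j\cos j\phi+\frac{1-a}{\sqrt\chi+1}u_{j-1}$. Hence

$$|\pi_j(a)|\le(1+j\chi^{-1/2})(1-\chi^{-1/2})^j\le1. \tag{22}$$

The variance formula for a second-order autoregression gives

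$$\sum_{j\ge0}u_j(a)^2=\frac{1+\varrho^2}{a(1-\varrho^2)\big(1+\varrho^2+(1+\vartheta)(1-a)\big)}\le\frac1{a^2}. \tag{23}$$

In the sum in (21), replace $\mathcal Y_i$ by zero whenever $\|\mathcal Y_i\|>9$. For fixed unit vectors $w,w'$, the bilinear form of the modified sum is a martingale over the rows. By (4), each row of batch $i$ contributes an increment of conditional $\psi_1$-norm $O(\|Mu_{j-1-i}(M)w\|/b)$. By (23),

$$\sum_i\|Mu_{j-1-i}(M)w\|^2\le1.$$

Bernstein's inequality therefore bounds the probability of a deviation $\eta/4$ by $2e^{-c_2b\eta^2}$, for a constant $c_2>0$. Take a union bound over two $\frac14$-nets, each of size at most $9^{2p+1}$. With $b=\widetilde O(p)$, all the modified sums up to step $\widetilde O(\sqrt\chi)$ then have norm at most $\eta/2$, with high probability.

On this event, (21), (22) and induction give $\|\mathcal X_j\|\le3$ and $\|\mathcal Y_j\|\le9$, so no term was modified. After $\widetilde O(\sqrt\chi)$ steps, $\|I-\mathcal X_j\|\le\eta$. The resulting map is linear and does not depend on the input block. This proves (c). ∎

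### Proof of Theorem 1

Apply Theorem 6 with exact products and $s=\lceil\log_2(1/\epsilon)\rceil$ sweeps. Lemma 7(b) gives part (b), and Lemma 7(a) gives part (a) when $n\le p$.

When $n>p$, first apply a sparse subspace embedding (Nelson & Nguyen, 2013). In time $\widetilde O(\mathrm{nnz}(\mathbb X)+p^2)$, it gives a design with $\widetilde O(p)$ rows whose regularized Gram matrix satisfies $\frac34A\preceq A'\preceq\frac54A$ with high probability. The matrix $A'$ is $(k,2K)$-dominant.

Theorem 6 and Lemma 7(a) apply a $\frac1{10}$-accurate inverse $G$ of $A'$ within the stated time. Any such inverse satisfies $\|I-GA\|_{A'}\le1/2$. So $O(\log(2/\epsilon))$ steps of iterative refinement on $A\beta=b_n$ suffice. ∎

### Proof of Theorem 2

Apply Theorem 6 to $A=\Sigma$, using fresh batches for the products and Lemma 7(c) for the solves. The responses in these rows are ignored. Put $s=\lceil\log_2(1/\gamma)\rceil$ and $\eta_0=\epsilon/(100s)$.

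Start from $\beta_0=0$. For $j=1,\dots,s$, read a batch $(\mathbb X_j,Y^{(j)})$ of $n_j$ observations and accumulate

$$g_j=\frac1{n_j}\mathbb X_j^T\big(Y^{(j)}-\mathbb X_j\beta_{j-1}\big).$$

Then use further rows and Theorem 6(iii) to apply an $\eta_0$-accurate inverse $G_j$ of $\Sigma$. Set $\beta_j=\beta_{j-1}+G_jg_j$, and finally return $\widehat\beta=\beta_s$.

All products and solves together use $\widetilde O(p\sqrt K+p/\epsilon^2)$ rows, and this number is bounded in advance. Take $n_j=\lceil\eta_0n\rceil$ for $j<s$, and give all remaining rows to batch $s$. For $n\ge n_0$, we have $n_s\ge(1-\epsilon/10)n$. With high probability, every batch covariance $\mathbb S_j$ also has accuracy $\eta_0$.

These events and the matrices $G_j$ do not depend on the noise. Conditional on the design and the algorithm's random choices,

$$\beta_j-\beta^*=(I-G_j\mathbb S_j)(\beta_{j-1}-\beta^*)+\frac1{n_j}G_j\mathbb X_j^T\xi^{(j)}.$$

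The second term is centered and independent of the first. Hence $r_j=\mathbb E_\xi\|\beta_j-\beta^*\|_\Sigma^2$ satisfies

$$r_j\le9\eta_0^2\,r_{j-1}+(1+\eta_0)^3\frac{\sigma^2p}{n_j}.$$

It follows that $r_{s-1}\le(9\eta_0^2)^{s-1}r_0+2\sigma^2p/(\eta_0n)$. One more step gives

$$r_s\le\gamma r_0+\Big(18\eta_0+\frac{(1+\eta_0)^3}{1-\epsilon/10}\Big)\frac{\sigma^2p}{n}\le\gamma\|\beta^*\|_\Sigma^2+(1+\epsilon)\frac{\sigma^2p}{n}.$$

The vectors $g_j$ and the products in the sweeps cost $O(p)$ per row. The remaining time and memory are those of Theorem 6 and Lemma 7(c). ∎

## 7. Conclusion

Under condition (3), diagonal dominance can be exploited even when it is hidden by sampling noise and by strong common factors. The covariance need not be formed or thresholded, and its two components need not be separated. Up to logarithmic factors, the systems that we solve are as well conditioned as they would be if the diagonally dominant part were known.

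Our analysis is in exact arithmetic, and we have not tried to reduce the logarithmic factors, which are large. We have not proved that the running time in Theorem 1(a), or the memory and sample size in Theorem 2, are optimal. Condition (3) permits large outlying eigenvalues but not small ones, such as those caused by a few near collinearities. It would be useful to treat those as well, and to treat latent factor models in which the diagonally dominant matrix is the inverse of $\Psi$.
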